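# Online Dictionary Learning at the Supervised Rate, from One Incomplete Sample at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online recovery of an overcomplete $n\times m$ dictionary, together with the $k$-sparse coefficients of the data, from a coarse initial estimate. The NOODL theorem of Rambhatla, Li and Haupt (2019) gives geometric convergence of both factors. It uses $\tilde\Omega(mk^2)$ complete, noiseless samples per update and requires $k\lesssim\sqrt n$. We prove a stronger theorem for an algorithm that updates after every sample. Samples may be noisy, their distribution may change adaptively, and $k$ may be of order $n/\log m$. For dictionaries with entries of size $O(1/\sqrt n)$, only $O(k\log m+\log^2m)$ random entries of each sample need to be observed.

The rates are sharp, including their leading constants. Suppose a fraction $\rho$ of the entries is observed. Without noise, the squared error after $t$ samples decays like $\exp(-(1-o(1))\rho t/m)$. With noise of variance $\sigma^2$, the root mean square column error is $(1+o(1))\sigma\sqrt{mn/(\rho kt)}$. We give matching lower bounds, which hold even for estimators that are told all signed supports.

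## 1 Introduction

In dictionary learning, each data vector is a combination of a few columns of an unknown matrix $A^*\in\mathbb R^{n\times m}$, and the aim is to find both the matrix and the weights. We consider a stream of samples

$$y=A^*x^*+w,\qquad \|x^*\|_0\le k,\qquad w\sim\mathcal N(0,\sigma^2I).\tag{1}$$

The learner sees only a set $\Omega\subseteq[n]$ and the entries $y_\Omega$. Each coordinate belongs to $\Omega$ independently with probability $\rho$, so $s=\rho n$ entries are seen on average. The mask $\Omega$ and the noise $w$ are independent of each other, of $x^*$, and of the past.

For $\rho=1$ and $\sigma=0$, Rambhatla, Li and Haupt (2019, Theorem 1) show that their algorithm NOODL converges geometrically to both factors. Each iteration uses $\tilde\Omega(mk^2)$ fresh samples and gains an unspecified constant factor. They leave a precise analysis of noise open.

If the coefficients were known, (1) would be a linear regression problem. This gives a benchmark for every value of $\rho$ and $\sigma$. We show that, from a warm start, not knowing the coefficients costs only a factor $1+o(1)$ in the rates described below.

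### 1.1 Summary of Contributions

The informal statements here take $m\ge n$ and $\|A^*\|^2=O(m/n)$. The sharp constants refer to uniformly random supports and independent values, with $k\to\infty$ in the noiseless case.

- **Exact recovery with batch size one.** In the setting of NOODL, the batch size falls from $\tilde\Omega(mk^2)$ to $1$. Column-wise accuracy $\epsilon$ takes $O(m\log(m/\epsilon))$ samples in total. The bound holds at all times on a single event, and the samples need not be independent or identically distributed.
- **Sharp constants.** The noiseless exponent $\rho/m$ per sample is the best possible in a geometric bound that starts from the initial error. With noise, one pass attains the minimax risk up to a factor $1+o(1)$.
- **Few entries per sample.** If the entries of $A^*$ are $O(1/\sqrt n)$, then $s=O(k\log m+\log^2m)$ suffices. Fewer than $k$ entries cannot determine $k$ real coefficients.
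- **Weaker conditions.** The sparsity may be $O^*(n/\log m)$ and the initial column error $O^*(1/\sqrt{\log m})$. We do not require spectral closeness of the initial estimate, $m=O(n)$, or a restricted isometry property.

### 1.2 Related Works

Local convergence of alternating minimization for overcomplete dictionaries was studied by Agarwal et al. (2016), Arora et al. (2015) and Chatterji and Bartlett (2017). NOODL refines the scheme of Arora et al. and adds coefficient recovery. These results stop at sparsity about $\sqrt n$.

Ruetz and Schnass (2023) reach sparsity $n/\log m$ and allow very uneven atom frequencies. Their batch size grows like $\epsilon^{-2}$, and rare ill-conditioned supports leave a small error floor. Novikov and White (2023) reach sparsity $n/\operatorname{polylog}n$ without a warm start, using polynomially many complete samples. For square dictionaries, Liang et al. (2022) prove local linear convergence at linear sparsity.

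The closest result for incomplete samples is that of Nguyen, Soni and Hegde (2018), who also assume entries of size $O(1/\sqrt n)$. They need $s\gtrsim k\sqrt n\log n$, and their estimate is biased. For noisy data, Jung, Eldar and Görtz (2016) prove minimax lower bounds up to constant factors. We know of no earlier algorithm for overcomplete dictionaries that provably converges exactly from incomplete samples or attains the minimax constant.

**Table 1.** Local guarantees without noise, up to constants. A dagger marks an additional spectral condition on the initial estimate.

| Method | Initial column error | Sparsity | Samples per update | Entries per sample | Limiting error |
|---|---|---|---|---|---|
| Arora et al., neural rule | $1/\log n$ † | $\sqrt n/(\mu\log n)$ | $\tilde\Omega(mk)$ | $n$ | $\sqrt{k/n}$ |
| Nguyen et al. | $1/\log n$ † | $\rho\sqrt n/\log n$ | $\tilde\Omega(mk)$ | $k\sqrt n\log n$ | $\sqrt{k/n}$ |
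| NOODL | $1/\log n$ † | $\sqrt n/(\mu\log n)$ | $\tilde\Omega(mk^2)$ | $n$ | $0$ |
| Ruetz and Schnass | $1/\log m$ †, larger for structured starts | $n/\log m$ | $\operatorname{poly}(m)/\epsilon^2$ | $n$ | exponentially small |
| **Theorem 1** | $1/\sqrt{\log m}$ | $n/\log m$ | $1$ | $k\log m+\log^2m$ | $0$ |

Several ingredients come from earlier work.

- Support detection by thresholding is from Arora et al., and its masked form is from Nguyen et al.
- Arora et al. also use projection onto a spectral-norm ball, applied to the whole dictionary.
- Our rank-one step is of the kind used in the subspace tracker GROUSE (Balzano, Nowak and Recht, 2010).
- The supervised analogue of our method is randomized Kaczmarz (Strohmer and Vershynin, 2009). Our step sizes follow the schedule of Marshall and Mickelin (2023) for its noisy version.
- Revealing coefficient information in a lower bound is a device used by Jung et al.

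The main new steps are a block inequality that holds for every current estimate (Lemma 3) and an acceptance rule that removes the error floor (Lemma 5).

**Notation.** $M_i$ is the $i$-th column of $M$. The submatrix with columns in $S$ is $M_S$, and its restriction to rows in $\Omega$ is $M_{\Omega,S}$. We write $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry. The symbols $\mathbb E_t$ and $\Pr_t$ condition on everything before sample $t$. The notation $O^*(\cdot)$ hides a sufficiently small constant.

## 2 Algorithm

Like NOODL, the algorithm alternates between a prediction stage and a learning stage. Its parameters are specified in Section 3.

> **Algorithm 1.**
>
> **Initialize.** Take $A^{(0)}$ with unit columns and set $\Gamma_0=1$. Let $B$ be $A^{(0)}$ with its entries truncated to $[-\sqrt{\nu/n},\sqrt{\nu/n}]$.
>
> **For** $t=0,1,\dots$, let $\hat A^{(t)}$ be $A^{(t)}$ with normalized columns. Receive $(\Omega,y_\Omega)$ and put $b=\rho^{-1/2}y_\Omega$.
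>
> *Predict.*
> 1. Compute $v_i=\rho^{-1}\sum_{l\in\Omega}B_{li}y_l$ for $i\in[m]$. Let $\hat S=\{i:|v_i|\ge C/2\}$, keeping only the $k$ largest if there are more.
> 2. Let $J$ be the pseudo-inverse of $\rho^{-1/2}\hat A^{(t)}_{\Omega,\hat S}$ after discarding singular values below $1/2$. For $i\in\hat S$, let $\hat x_i$ be the point of $[v_i-C/4,\,v_i+C/4]$ nearest to $(Jb)_i$. Set all other $\hat x_i$ to zero. Output $\hat A^{(t)}$ and $\hat x$.
>
> *Learn.*
>
> 3. Put $W=\rho^{-1/2}A^{(t)}_{\Omega,\hat S}$. Obtain $V$ from $W$ by capping its singular values at $1+2\delta$.
> 4. Let $P$ be the orthogonal projector onto $\operatorname{range}(V)^\perp$, and put
> $$W^+=V+\eta_t\,(Pb)(V^\top b)^\top .$$
> 5. Place $\sqrt\rho\,(W^+-W)$ in the block $(\Omega,\hat S)$ of an $n\times m$ zero matrix. From each column $i$, remove the component along $A^{(0)}_i$. Call the result $\Delta$.
> 6. If $\|\Delta\|_F\le\zeta^{-1}\Gamma_t\sqrt{mR_{t+1}}$, set $A^{(t+1)}=A^{(t)}+\Delta$ and $\Gamma_{t+1}=\Gamma_t$. Otherwise set $A^{(t+1)}=A^{(t)}$ and $\Gamma_{t+1}=\Gamma_t/\zeta$.

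**Predict stage.** The support is always detected with the fixed matrix $B$. Its reliability therefore does not depend on the fluctuations of the iterates. The values are fitted with the current dictionary, so they improve as learning proceeds.

**Learn stage.** Steps 3 and 4 act on the observed rows of the active columns. Step 5 fixes the scale of each column by keeping $\langle A_i^{(t)},A_i^{(0)}\rangle=1$. Step 6 limits the damage from a wrongly decoded sample. Its threshold widens after each rejection, which keeps the algorithm from stalling.

A sample costs $O(sm+sk^2+nk)$ operations on average, and the memory is $O(mn)$. In the setting of NOODL the cost is $O(mn)$ per sample.

## 3 Main Result

Fix constants $C\in(0,1]$ and $C_0\ge1$, and let $c>0$ be sufficiently small in terms of them. Constants in $O(\cdot)$ depend only on $C$ and $C_0$, not on $c$. Choose a slack $\gamma\in(0,1/4]$ and a confidence parameter $L\ge c^{-1}\log(2mn/\gamma)$. Put

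$$\delta=c\gamma,\qquad \zeta=e^{-L/4}.$$

**Definition 1.** A matrix with unit columns is *$\mu$-incoherent* if distinct columns have inner product at most $\mu/\sqrt n$ in absolute value.

**Definition 2.** A set $S\subseteq[m]$ is *well conditioned* if

$$\|A_S^{*\top}A^*_S-I\|\le\delta\qquad\text{and}\qquad \max_{i\in[m]}\|A_{S\setminus\{i\}}^{*\top}A_i^*\|\le\delta/\sqrt L .$$

**Definition 3 (class $\mathcal D(q,K)$).** Let $q\ge k/(C_0m)$ and $k\le K\le C_0k$. A random vector $x$ with support $S$ belongs to $\mathcal D(q,K)$ if the following hold.

- The support satisfies $|S|\le k$, $\;q\le\Pr[i\in S]\le C_0k/m$, and $\Pr[i,j\in S]\le C_0k^2/m^2$ for $i\ne j$.
- For $i\in S$, $|x_i|\ge C$.
- Conditionally on $S$, and for all vectors $a$,

$$\mathbb E\,e^{\langle a,x_S\rangle}\le e^{C_0\|a\|^2},\qquad \|\mathbb E\,x_Sx_S^\top-I\|\le\delta,\qquad \mathbb E\big[\|x\|^2x_Sx_S^\top\big]\preceq KI .$$

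By Cauchy–Schwarz, the first of these three inequalities implies the last with $K=O(k)$. For independent values of variance one, we can take $K=k+O(1)$.

Our assumptions are as follows.

- **A.1** $A^*$ has unit columns, $\|A^*\|^2\le C_0m/n$, and $\|A^*\|_{\max}^2\le\nu/n$.
- **A.2** Given the past, each $x^*$ belongs to $\mathcal D(q,K)$.
- **A.3** $k\le\delta^2n$. Given the past, the support of $x^*$ is well conditioned with probability at least $1-e^{-L}$.
- **A.4** After a signed permutation of the columns, $\|A_i^{(0)}-A_i^*\|\le\epsilon_0$ for all $i$, where $0<\epsilon_0\le\delta/\sqrt L$.
- **A.5** $\sigma^2\le\rho\delta^2/L$. Either $\rho=1$, or $s\ge5\nu L(k+L)/\delta^2$.
- **A.6** With $\bar K=K+16$ and $N=\sigma^2nk/(qm)$, the schedule is

$$R_0=\frac{\epsilon_0^2}{1-\epsilon_0^2},\qquad \eta_t=\frac{R_t}{\bar KR_t+N},\qquad R_{t+1}=\big(1-(1-\gamma)\rho q\eta_t\big)R_t .$$

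When $\rho=1$ we may take $\nu=n$, so the entry bound is no restriction. The next proposition shows when the condition on supports holds.

**Proposition 1.** *Let $A^*$ be $\mu$-incoherent.*

*(a) If $k\mu/\sqrt n\le\delta$ and $k\mu^2/n\le\delta^2/L$, every set of size at most $k$ is well conditioned.*

*(b) If $\mu/\sqrt n\le\delta/(6L)$ and $k\le\delta^2n/(100C_0L)$, then under A.1 a uniformly random $k$-set is well conditioned with probability at least $1-e^{-L}$.*

We measure the error by $\operatorname{err}_t=m^{-1/2}\|\hat A^{(t)}-A^*\|_F$.

**Theorem 1 (Main Result).** *Under A.1–A.6, Algorithm 1 has the following properties.*

*(i) For each $t$ there is an event $\mathcal G_t$ with $\Pr_t[\mathcal G_t]\ge1-\zeta^3$ on which $\operatorname{sign}(\hat x)=\operatorname{sign}(x^*)$. Moreover,*

$$\mathbb E_t\big[\mathbf 1_{\mathcal G_t}\|\hat x-x^*\|^2\big]=O\big(k(\operatorname{err}_t^2+\sigma^2/\rho)\big).$$

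*(ii) For each $t$, $\;\mathbb E\operatorname{err}_t\le e^{9\zeta t}\sqrt{R_t}$, where*

$$\bar K\log\frac{R_0}{R_t}+N\Big(\frac1{R_t}-\frac1{R_0}\Big)\ \ge\ (1-\gamma)\rho q\,t.\tag{2}$$

*(iii) Let $\sigma=0$ and $\omega=(1-2\gamma)\rho q/\bar K$. Then $\mathbb E\operatorname{err}_t\le\sqrt{R_0}\,e^{-\omega t/2}$. For every $\xi\in(0,1)$, with probability at least $1-\xi$,*

$$\operatorname{err}_t^2\le\xi^{-2}R_0\,e^{-\omega t}\qquad\text{for all }t\ge0 .$$

*In particular, $\hat A^{(t)}\to A^*$ almost surely.*

For uniform supports and independent values, $q=k/m$ and $\bar K=k+O(1)$. Thus $\omega=(1-o(1))\rho/m$ when $\gamma\to0$ and $k\to\infty$. In this regime, (2) gives $R_t\le\epsilon^2$ after

$$(1+o(1))\Big(\frac m\rho\log\frac{R_0}{\epsilon^2}+\frac{\sigma^2mn}{\rho k\,\epsilon^2}\Big)$$

samples. The factor $e^{9\zeta t}$ is negligible over any polynomial horizon once $L$ is a large enough multiple of $\log(mn)$.

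Part (iii) holds even when a fixed positive fraction of the samples cannot be decoded by any method. This happens whenever $\rho<1$, since the mask is sometimes empty. It can also happen under Proposition 1(b), which permits linearly dependent sets of $k$ columns.

### 3.1 The Setting of NOODL

The NOODL theorem assumes $\rho=1$, $\sigma=0$, $m=O(n)$ and $\|A^*\|=O(\sqrt{m/n})$. It also assumes $\mu=O(\log n)$, $k=O(\sqrt n/(\mu\log n))$ and $\epsilon_0=O^*(1/\log n)$. As usual we take $\mu\ge1$.

Its supports obey the inclusion bounds of Definition 3. We read its conditions on the values as its proofs use them: given $S$, the vector $x_S^*$ is centered and sub-Gaussian with identity covariance. Then A.2 holds.

**Corollary 1.** *In this setting, let $n$ be large, and take $\gamma=1/4$ and $L=\log^{3/2}n$. With probability at least $1-\xi$,*

$$\max_i\|\hat A_i^{(t)}-A_i^*\|^2\le 2m\,\xi^{-2}\epsilon_0^2\,e^{-\Omega(t/m)}\qquad\text{for all }t\ge0.$$

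*Hence, for some $p=O(m\log(m/\xi))$ and all $j\ge0$, every squared column error after $jp$ samples is at most $2^{-j}\epsilon_0^2$. Each signed support is recovered with probability at least $1-e^{-3L/4}$, and*

$$\mathbb E\big[\mathbf 1_{\mathcal G_t}\|\hat x-x^*\|\big]=O\big(\sqrt k\,\epsilon_0\,e^{-\Omega(t/m)}\big).$$

*Proof.* We have $k\mu/\sqrt n=O(1/\log n)$, $k\mu^2/n=O(n^{-1/2})$ and $\epsilon_0^2L\to0$. So Proposition 1(a) applies and A.1–A.5 hold. Now use parts (i) and (iii) of Theorem 1, with $\omega=\Omega(1/m)$ and $\max_i\|\hat A_i^{(t)}-A_i^*\|^2\le m\operatorname{err}_t^2$. ∎

In this setting the exceptional samples can eventually be decoded too. On the event of the corollary, $\|\hat A^{(t)}-A^*\|\le1/100$ from time $O(m\log(m/\xi))$ onward, so Fact 6 applies to $\hat A^{(t)}$. Then $r$ steps of iterative hard thresholding recover every $k$-sparse $x^*$ with relative error at most $2^{-r}+5\sqrt m\operatorname{err}_t$.

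### 3.2 The Noisy Setting

For $\sigma>0$, define

$$\epsilon_*(t)=\Big(\frac1{\epsilon_0^2}+\frac{\rho kt}{\sigma^2mn}\Big)^{-1/2}.$$

**Corollary 2.** *Assume A.1–A.6 with $q=k/m$ and $\sigma>0$, and let $t\le\gamma/\zeta$. Then*

$$\mathbb E\operatorname{err}_t\le(1+O(\gamma))\,\epsilon_*(t),$$

*provided that either $\bar KR_0\le\gamma\sigma^2n$ or $t\ge\frac{\bar Km}{\gamma\rho k}\log\big(1+\frac{\bar KR_0}{\gamma\sigma^2n}\big)$.*

The first alternative covers any bounded signal-to-noise ratio $k/(\sigma^2n)$ when $n$ is large. In that case there is no burn-in period.

## 4 Lower Bounds

Fix a $\mu$-incoherent $A^{(0)}$, with $\mu\ge1$. Let $\mathcal M$ be the following family of models.

- The dictionary $A^*$ has unit columns within $\epsilon_0$ of those of $A^{(0)}$. It is $2\mu$-incoherent, with $\|A^*\|\le2\|A^{(0)}\|$ and $\|A^*\|_{\max}\le2\|A^{(0)}\|_{\max}$.
- The samples are independent and have uniformly random supports of size $k$. On the support, $x_i^*=\pm d_i$ with independent uniform signs. The amplitudes $d_i>0$ are fixed and satisfy $|d_i^2-1|\le\delta$.

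Up to these factors of two, members of $\mathcal M$ inherit from $A^{(0)}$ the hypotheses of Theorem 1 and Proposition 1(b). Their coefficients lie in $\mathcal D(k/m,(1+\delta)^2k)$.

**Theorem 2.** *Let $\epsilon_0\le\delta/\sqrt L$ and $L\le\delta^2n$. Let $\hat A$ be any estimator that receives $t$ samples together with their signed supports. Its risk $\mathcal R=\sup_{\mathcal M}\mathbb E\,m^{-1/2}\|\hat A-A^*\|_F$ satisfies*

$$\mathcal R\ \ge\ (1-2\gamma)\,\epsilon_0\Big(\sqrt{(1-\rho t/m)_+}-3n^{-1/4}\Big)-\zeta .\tag{3}$$

*If $\sigma>0$, then also*

$$\mathcal R\ \ge\ (1-2\gamma)\,\epsilon_*(t)-\zeta .\tag{4}$$

Let $\gamma\to0$. Bound (4) matches Corollary 2 whenever $\zeta=o(\epsilon_*(t))$.

For the noiseless case, let $\zeta=o(\epsilon_0)$. Suppose some method has risk at most $(1+o(1))\epsilon_0e^{-\omega't/2}$ for all $t$. Apply (3) at $t=\lfloor\beta m/\rho\rfloor$ for fixed $\beta\in(0,1)$. This gives $\limsup\omega'm/\rho\le-\beta^{-1}\log(1-\beta)$, and the right side tends to $1$ as $\beta\to0$. So the exponent in Theorem 1(iii) is optimal among bounds of this form. This does not exclude a method that stores samples and accelerates after about $m/\rho$ of them.

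## 5 Future Work

Like the NOODL theorem, Theorem 1 assumes a warm start and coefficients bounded away from zero. It would be useful to obtain the warm start from equally incomplete data. With noise, the sharp bound concerns the root mean square column error and the horizon $t\le\gamma e^{L/4}$. We do not prove a sharp bound for the worst column, or consistency beyond that horizon. The schedule uses the model parameters. Finally, our algorithm computes two small singular value decompositions per sample, so we do not claim the neural implementation that NOODL has.

## 6 Conclusions

From a warm start, both factors of the sparse model can be learned from one incomplete sample at a time. Without noise, convergence is exact and has the optimal exponent. With noise, one pass is asymptotically as accurate as any estimator that knows the signed supports.

## References

- A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli (2016). Learning sparsely used overcomplete dictionaries via alternating minimization. *SIAM J. Optim.* arXiv:1310.7991.
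- S. Arora, R. Ge, T. Ma, A. Moitra (2015). Simple, efficient, and neural algorithms for sparse coding. *COLT*. arXiv:1503.00778.
- L. Balzano, R. Nowak, B. Recht (2010). Online identification and tracking of subspaces from highly incomplete information. arXiv:1006.4046.
- T. Blumensath, M. Davies (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*
- N. Chatterji, P. Bartlett (2017). Alternating minimization for dictionary learning: local convergence guarantees. arXiv:1711.03634.
- S. Chrétien, S. Darses (2012). Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. *Statist. Probab. Lett.* arXiv:1103.3063.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*
- A. Jung, Y. Eldar, N. Görtz (2016). On the minimax risk of dictionary learning. *IEEE Trans. Inform. Theory*. arXiv:1507.05498.
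- G. Liang, G. Zhang, S. Fattahi, R. Zhang (2022). Simple alternating minimization provably solves complete dictionary learning. arXiv:2210.12816.
- N. Marshall, O. Mickelin (2023). An optimal scheduled learning rate for a randomized Kaczmarz algorithm. *SIAM J. Matrix Anal. Appl.*
- T. Nguyen, A. Soni, C. Hegde (2018). On learning sparsely used dictionaries from incomplete samples. *ICML*. arXiv:1804.09217.
- A. Novikov, S. White (2023). Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.
- S. Rambhatla, X. Li, J. Haupt (2019). NOODL: Provable online dictionary learning and sparse coding. *ICLR*. arXiv:1902.11261.
- S. Ruetz, K. Schnass (2023). Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.
- T. Strohmer, R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
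- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A: Summary of Notation

| Symbol | Definition |
|---|---|
| $S$ | support of the current $x^*$ |
| $\chi_l$ | indicator of $l\in\Omega$ |
| $\alpha_i$ | $\langle A_i^{(0)},A_i^*\rangle\in[1-\epsilon_0^2/2,\,1]$ |
| $\bar A,\ \bar x$ | $\bar A_i=A_i^*/\alpha_i$ and $\bar x=(\alpha_ix_i^*)_{i\in S}$, so that $\bar A_S\bar x=A^*x^*$ |
| $E^{(t)},\ u_t$ | $E^{(t)}=A^{(t)}-\bar A$ and $u_t=\lVert E^{(t)}\rVert_F^2/(mR_t)$ |
| $U^*,\ U$ | $\rho^{-1/2}A^*_{\Omega,S}$ and $\rho^{-1/2}\bar A_{\Omega,S}$ |
| $\tilde w,\ \tilde\sigma^2$ | $\rho^{-1/2}w_\Omega$ and $\sigma^2/\rho$ |

The assumptions give $\rho\ge1/n$. By the lower bound on $L$, we therefore have

$$\zeta\le\tfrac12,\qquad \zeta^3\le\delta\rho q,\qquad 18\zeta\le\gamma\rho q/\bar K.\tag{5}$$

Also $\eta_t\le1/\bar K\le1/16$, so $R_t\le2R_{t+1}$.

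## Appendix B: Proof of Theorem 1

### Overview

The only measure of dictionary error that we track is $\|E^{(t)}\|_F$. Steps I and II treat the prediction stage. Step III shows that an ideal update, computed on the true support, makes progress from every iterate. For this reason we never need to bound the column errors, the spectral norm or the entries of the iterates. Step IV passes from ideal updates to actual ones, and Step V combines the results.

We first record three consequences of the scaling. We have $\langle\bar A_i,A_i^{(0)}\rangle=1$, and Step 5 of the algorithm preserves $\langle A_i^{(t)},A_i^{(0)}\rangle=1$. Hence

$$E_i^{(t)}\perp A_i^{(0)},\qquad \|\bar A_i-A_i^{(0)}\|^2=\alpha_i^{-2}-1\le R_0,\qquad \operatorname{err}_t^2\le R_tu_t.\tag{6}$$

For the last inequality, note that $A_i^{(t)}$ and $\bar A_i$ have norm at least one. Normalizing them is therefore projection onto the unit ball, which is nonexpansive. The second relation gives $u_0\le1$.

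### Step I: The signed support is correct

Call $(S,\Omega)$ *regular* if $\|U^{*\top}U^*-I\|\le2\delta$. Let $\mathcal G_t$ be the event that $(S,\Omega)$ is regular and $\|v-x^*\|_\infty\le C/4$.

**Lemma 1.** *We have $\Pr_t[\mathcal G_t]\ge1-\zeta^3$. On $\mathcal G_t$, $\hat S=S$ and $\operatorname{sign}(\hat x)=\operatorname{sign}(x^*)$.*

### Step II: The coefficient error follows the dictionary error

**Lemma 2.** $\mathbb E_t[\mathbf 1_{\mathcal G_t}\|\hat x-x^*\|^2]\le72C_0k\operatorname{err}_t^2+4k\tilde\sigma^2$.

### Step III: The ideal update makes progress

If $(S,\Omega)$ is regular, let $\Delta^\circ$ be the result of Steps 3–5 with $S$ in place of $\hat S$. Otherwise let $\Delta^\circ=0$. Then $\Delta=\Delta^\circ$ on $\mathcal G_t$.

**Lemma 3 (block inequality).** *Condition on the past and on a regular pair $(S,\Omega)$. Let $W$ be any fixed $|\Omega|\times|S|$ matrix, and let $W^+$ result from Steps 3 and 4 with step size $\eta\le1/\bar K$. Put $f=\|W-U\|_F$ and $g=\|U^\top(W-U)\|_F$. Then*

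$$\mathbb E\|W^+-U\|_F^2\le f^2-\eta\big(2-\bar K\eta-O(\delta)\big)f^2+\frac{6\eta}{\delta}g^2+(1+O(\delta))\,\eta^2k\tilde\sigma^2|\Omega| .$$

**Lemma 4 (averaged inequality).** *There are deterministic $\theta_t\in[0,1]$, equal to zero if $\sigma=0$, such that*

$$\mathbb E_t\,\frac{\|E^{(t)}+\Delta^\circ\|_F^2}{mR_{t+1}}\le(1-\theta_t)u_t+\theta_t .$$

### Step IV: Decoding failures leave no error floor

**Lemma 5.** *For all $t$, $\;\mathbb E\sqrt{u_t}\le e^{9\zeta t}$. If $\sigma=0$, then with probability at least $1-\xi$ we have $\sqrt{u_t}\le\xi^{-1}e^{9\zeta t}$ for all $t$.*

### Step V: Combining the results

*Proof of Theorem 1.* Part (i) consists of Lemmas 1 and 2. Lemma 5 and (6) give $\mathbb E\operatorname{err}_t\le e^{9\zeta t}\sqrt{R_t}$.

To prove (2), let $\phi(R)=-\bar K\log R+N/R$. This function is convex, and $\phi'(R_t)=-1/(\eta_tR_t)$. Therefore

$$\phi(R_{t+1})-\phi(R_t)\ge\frac{R_t-R_{t+1}}{\eta_tR_t}=(1-\gamma)\rho q .$$

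Summing over $t$ proves (2), and hence (ii).

If $\sigma=0$, then $N=0$, and (2) and (5) give $e^{18\zeta t}R_t\le R_0e^{-\omega t}$. Part (iii) follows from Lemma 5 and (6). Letting $\xi\to0$ gives almost sure convergence. ∎

## Appendix C: Proofs of Lemmas

### Proof of Lemma 1

Condition on the past and on a well-conditioned $S$.

*Regularity.* If $\rho=1$, the pair is regular by Definition 2. Otherwise, let $a_l^\top$ be the rows of $A_S^*$. Then

$$U^{*\top}U^*-A_S^{*\top}A_S^*=\sum_l(\chi_l/\rho-1)\,a_la_l^\top .$$

The summands are independent and centered, with norm at most $M=k\nu/s\le\delta^2/(5L)$. Their expected squares sum to at most $M\,A_S^{*\top}A_S^*\preceq2MI$. By Fact 1, the sum has norm at most $\delta$, except with probability $2ke^{-L}$.

*Accuracy of $v$.* Truncation projects $A_i^{(0)}$ onto a box that contains $A_i^*$ and $0$. Hence $\|B_i-A_i^*\|\le\epsilon_0$ and $\|B_i\|\le1$. Write $v_i-x_i^*=T_1+T_2+T_3$, where

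$$T_1=B_i^\top A^*x^*-x_i^*,\qquad T_2=\sum_l\Big(\frac{\chi_l}\rho-1\Big)B_{li}(A^*x^*)_l,\qquad T_3=\frac1\rho\sum_l\chi_lB_{li}w_l .$$

The term $T_1$ is a linear form in $x_S^*$. Its coefficient vector has norm at most

$$\|A_{S\setminus\{i\}}^{*\top}A_i^*\|+\|A_S^*\|\epsilon_0\le3\delta/\sqrt L .$$

By Fact 3, $|T_1|=O(\delta)$ except with probability $2e^{-L}$.

The term $T_2$ vanishes if $\rho=1$. Otherwise, Fact 3 gives

$$\|A^*x^*\|^2=O(k+L),\qquad \|A^*x^*\|_\infty=O\big(\sqrt{Lk\nu/n}\big),$$

except with probability $(2n+1)e^{-L}$. Fix such an $x^*$. By A.5, the variance of $T_2$ is $O(\nu(k+L)/s)=O(\delta^2/L)$, and each summand is $O(\nu\sqrt{Lk}/s)=O(\delta^2/L)$. By Fact 1, $|T_2|=O(\delta)$ except with probability $2e^{-L}$.

Given $\Omega$, the term $T_3$ is Gaussian with variance $\tilde\sigma^2\sum_l\chi_lB_{li}^2/\rho$. If $\rho=1$, the sum is at most $1$. Otherwise it has mean at most $1$ and terms at most $\nu/s\le1/L$. By Fact 2, it is then at most $3$, except with probability $e^{-L}$. Since $\tilde\sigma^2\le\delta^2/L$, we get $|T_3|=O(\delta)$ except with probability $3e^{-L}$.

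Now take a union bound over $i$, and add the probability that $S$ is not well conditioned. The total failure probability is $O(m+n)e^{-L}\le\zeta^3$. Outside this event, $\|v-x^*\|_\infty=O(\delta)\le C/4$.

On $\mathcal G_t$ we have $|v_i|\ge3C/4$ for $i\in S$ and $|v_i|\le C/4$ for $i\notin S$, so $\hat S=S$. For $i\in S$, the interval in Step 2 contains $x_i^*$ and excludes zero. The signs are therefore correct. ∎

### Proof of Lemma 2

Fix a regular pair. Put $\hat W=\rho^{-1/2}\hat A^{(t)}_{\Omega,S}$ and $\hat F=\hat W-U^*$, and let $J$ be the truncated pseudo-inverse of $\hat W$. Then $\|J\|\le2$, and $Q=I-J\hat W$ is an orthogonal projector.

For $a$ in the range of $Q$, we have $\|\hat Wa\|\le\|a\|/2$ and $\|U^*a\|\ge3\|a\|/4$. Hence $\|\hat Fa\|\ge\|a\|/4$, which gives $\|Q\|_F\le4\|\hat F\|_F$.

Since $b=U^*x_S^*+\tilde w$,

$$Jb-x_S^*=-(Q+J\hat F)x_S^*+J\tilde w .$$

Given $(S,\Omega)$, the second moment of this vector is at most $2(6\|\hat F\|_F)^2+4k\tilde\sigma^2$.

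On $\mathcal G_t$, the vector $\hat x_S$ is the projection of $Jb$ onto a box containing $x_S^*$. Thus $\|\hat x-x^*\|\le\|Jb-x_S^*\|$. Finally,

$$\mathbb E_t\|\hat F\|_F^2=\sum_i\Pr\nolimits_t[i\in S]\,\|\hat A_i^{(t)}-A_i^*\|^2\le C_0k\operatorname{err}_t^2 .\qquad∎$$

### Proof of Lemma 3

Regularity and the bounds on $\alpha_i$ place the singular values of $U$ in $[1-2\delta,1+2\delta]$. We have $b=U\bar x+\tilde w$. By A.2, the matrix $\Sigma=\mathbb E\,\bar x\bar x^\top$ satisfies $\|\Sigma-I\|\le2\delta$, and $\mathbb E[\|\bar x\|^2\bar x\bar x^\top]\preceq KI$. Put

$$\kappa=\|W-V\|_F,\qquad h=\|PU\|_F,\qquad H=U^\top PU,\qquad r=Pb,\qquad z=V^\top b .$$

Then $H\succeq0$, $\operatorname{tr}H=h^2$ and $W^+=V+\eta rz^\top$.

*Gain from capping.* The matrix $V$ is the Frobenius projection of $W$ onto the spectral-norm ball of radius $1+2\delta$. This ball is convex and contains $U$, so

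$$\|V-U\|_F^2\le f^2-\kappa^2.\tag{7}$$

Since $PV=0$, it follows that $h=\|P(V-U)\|_F\le f$.

*Lower bound on $h$.* Let $P_U$ and $P_V$ be the projectors onto the ranges of $U$ and $V$. Since $\operatorname{rank}V\le|S|=\operatorname{rank}U$,

$$\|PP_U\|_F^2=|S|-\operatorname{tr}(P_UP_V)\ \ge\ \operatorname{rank}V-\operatorname{tr}(P_UP_V)=\|(I-P_U)P_V\|_F^2 .$$

Using $\sigma_{\min}(U)\ge1-2\delta$ and $\|V\|\le1+2\delta$, we obtain

$$\frac{1+2\delta}{1-2\delta}\,h\ \ge\ \|(I-P_U)V\|_F\ \ge\ \|(I-P_U)(W-U)\|_F-\kappa\ \ge\ f-2g-\kappa .$$

The last step uses $\|P_U(W-U)\|_F\le g/\sigma_{\min}(U)\le2g$. Thus $f-h\le O(\delta)f+2g+\kappa$. Because $h^2\ge f^2-2f(f-h)$, we conclude that

$$h^2\ge(1-O(\delta))f^2-4fg-2f\kappa.\tag{8}$$

*First-order term.* Since $V^\top P=0$, we have $\langle V-U,rz^\top\rangle=-b^\top PUV^\top b$. The noise contributes $-\tilde\sigma^2\operatorname{tr}(V^\top PU)=0$ to the mean of this quantity. Hence

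$$\mathbb E\langle V-U,rz^\top\rangle=-\operatorname{tr}(HV^\top U\Sigma)=-\operatorname{tr}(HU^\top U\Sigma)-\operatorname{tr}\big(H(V-U)^\top U\Sigma\big).$$

The first trace on the right is at least $(1-O(\delta))h^2$, because $H\succeq0$ and $\|U^\top U\Sigma-I\|=O(\delta)$. The second has absolute value at most

$$\|H\|_F\,\|\Sigma\|\,\|U^\top(V-U)\|_F\le\|U\|\,h\,\|\Sigma\|\,(g+\|U\|\kappa)\le2f(g+\kappa).$$

Together with (8), this gives

$$\mathbb E\langle V-U,rz^\top\rangle\le-(1-O(\delta))f^2+6fg+4f\kappa.\tag{9}$$

*Second-order term.* Given $\bar x$, the vectors $r$ and $z$ are jointly Gaussian with cross-covariance $\tilde\sigma^2PV=0$. They are therefore independent. Moreover,

$$\mathbb E[\|r\|^2\mid\bar x]\le\bar x^\top H\bar x+\tilde\sigma^2|\Omega|,\qquad \mathbb E[\|z\|^2\mid\bar x]\le(1+2\delta)^4\big(\|\bar x\|^2+k\tilde\sigma^2\big).$$

Multiply these bounds and average over $\bar x$. We have $\mathbb E[\|\bar x\|^2\,\bar x^\top H\bar x]\le Kh^2$. Using also $\tilde\sigma^2\le\delta$, $k\le K$ and $h\le f$, we get

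$$\mathbb E\|rz^\top\|_F^2\le(1+O(\delta))\big(Kf^2+k\tilde\sigma^2|\Omega|\big).\tag{10}$$

*Conclusion.* Expand $\|V-U+\eta rz^\top\|_F^2$, and apply (7), (9), (10) and $K\eta\le1$:

$$\mathbb E\|W^+-U\|_F^2\le f^2-\eta\big(2-K\eta-O(\delta)\big)f^2+12\eta fg+(8\eta f\kappa-\kappa^2)+(1+O(\delta))\eta^2k\tilde\sigma^2|\Omega| .$$

The lemma follows from $8\eta f\kappa-\kappa^2\le16\eta^2f^2$ and $12fg\le6\delta f^2+6g^2/\delta$. ∎

### Proof of Lemma 4

Write $E=E^{(t)}$ and $\eta=\eta_t$. For every pair $(S,\Omega)$, regular or not, define $f$ and $g$ as in Lemma 3 with $W=\rho^{-1/2}A^{(t)}_{\Omega,S}$. Then $W-U=\rho^{-1/2}E_{\Omega,S}$, and

$$\Phi:=\mathbb E_tf^2=\sum_i\Pr\nolimits_t[i\in S]\,\|E_i\|^2\ \ge\ q\|E\|_F^2 .$$

*The term $g$ is small on average.* For $i,j\in S$, the $(i,j)$ entry of $U^\top(W-U)$ is $\rho^{-1}\sum_l\chi_l\bar A_{li}E_{lj}$. Over the random mask, it has mean $\langle\bar A_i,E_j\rangle$ and variance at most $2(1-\rho)(\nu/s)\|E_j\|^2$. So $\mathbb E_tg^2$ is a sum of three contributions.

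1. The variances contribute at most $2(1-\rho)(k\nu/s)\Phi$. This is $O(\delta^2)\Phi$ by A.5.
2. By (6), $\langle\bar A_i,E_i\rangle^2=\langle\bar A_i-A_i^{(0)},E_i\rangle^2\le R_0\|E_i\|^2$. So the diagonal means contribute at most $R_0\Phi=O(\delta^2)\Phi$.
3. The off-diagonal means contribute at most $C_0(k/m)^2\|\bar A\|^2\|E\|_F^2$. By A.1–A.3, this is $O(k/n)\,q\|E\|_F^2=O(\delta^2)\Phi$.

Hence $\mathbb E_tg^2=O(\delta^2)\Phi$.

*Irregular pairs are negligible.* We always have $f^2\le\|E\|_F^2/\rho$. By Lemma 1 and (5),

$$\mathbb E_t[f^2\mathbf 1_{\rm regular}]\ge\Phi-\zeta^3\|E\|_F^2/\rho\ge(1-\delta)\Phi .$$

*Averaging.* The orthogonal projection in Step 5 fixes $E$, by (6). For a regular pair we therefore have

$$\|E+\Delta^\circ\|_F^2\le\|E\|_F^2+\rho\big(\|W^+-U\|_F^2-f^2\big).$$

Apply Lemma 3, the estimates above, and $\mathbb E|\Omega|=\rho n$. For some $C_1=O(1)$,

$$\mathbb E_t\|E+\Delta^\circ\|_F^2\le\big[1-\rho q\eta\,(2-\bar K\eta-C_1\delta)\big]\|E\|_F^2+(1+C_1\delta)\,\eta^2k\sigma^2\rho n .$$

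Put $a=\rho q\eta\le1/16$ and $\lambda=1-\bar K\eta\in[0,1]$. By A.6, $\eta N=\lambda R_t$, and so $\eta^2k\sigma^2\rho n=a\lambda mR_t$. The right side above thus equals

$$mR_t\Big\{\big[1-a(1+\lambda-C_1\delta)\big]u_t+a(1+C_1\delta)\lambda\Big\}.$$

The two coefficients in braces are nonnegative. If $c\le1/(2C_1)$, their sum is at most

$$1-a(1-2C_1\delta)\le1-(1-\gamma)a=R_{t+1}/R_t .$$

Take $\theta_t=a(1+C_1\delta)\lambda R_t/R_{t+1}$. If $\sigma=0$, then $\lambda=0$ and so $\theta_t=0$. ∎

### Proof of Lemma 5

We track $\Gamma_t$ and $Y_t=u_t/\Gamma_t$. Note that $\Gamma_t\ge1$. Let $u^\circ=\|E^{(t)}+\Delta^\circ\|_F^2/(mR_{t+1})$. Since $R_t\le2R_{t+1}$, the three possible outcomes of Step 6 give the following bounds.

- If $\Delta$ is accepted and $\Delta=\Delta^\circ$, then $Y_{t+1}=u^\circ/\Gamma_t$.
- If $\Delta$ is accepted and $\Delta\ne\Delta^\circ$, then $Y_{t+1}\le4Y_t+2\zeta^{-2}\Gamma_t$. This outcome has conditional probability at most $\zeta^3$.
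- If $\Delta$ is rejected, then $Y_{t+1}\le2\zeta Y_t$.

Add these contributions. Using Lemma 4, $4\zeta^3\le\zeta$ and $1/\Gamma_t\le\Gamma_t$, we obtain

$$\mathbb E_tY_{t+1}\le(1-\theta_t+3\zeta)Y_t+(\theta_t+2\zeta)\Gamma_t.\tag{11}$$

Next, $\|\Delta^\circ\|_F^2/(mR_{t+1})\le2u^\circ+4u_t$. By Lemma 4, the conditional mean of the right side is at most $6u_t+2$. By Markov's inequality, rejection has conditional probability at most $\zeta^3+\zeta^2(6u_t+2)/\Gamma_t^2$. A rejection increases $\Gamma_t$ by at most $\Gamma_t/\zeta$, so

$$\mathbb E_t\Gamma_{t+1}\le(1+3\zeta)\Gamma_t+6\zeta Y_t.\tag{12}$$

By (11) and (12), the quantity $\max\{\mathbb EY_t,\mathbb E\Gamma_t\}$ grows by a factor of at most $1+9\zeta$ per step. It starts at $1$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{u_t}=\mathbb E\sqrt{Y_t\Gamma_t}\le(1+9\zeta)^t\le e^{9\zeta t}.$$

Now let $\sigma=0$, so that $\theta_t=0$. Adding (11) and (12) shows that $(Y_t+\Gamma_t)/(1+9\zeta)^t$ is a nonnegative supermartingale. Its initial value is at most $2$. By Ville's maximal inequality, it stays below $2/\xi$ at all times with probability at least $1-\xi$. The second claim follows because $2\sqrt{u_t}\le Y_t+\Gamma_t$. ∎

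## Appendix D: Proofs of the Remaining Results

### Proof of Proposition 1

(a) Gershgorin's theorem gives $\|A_S^{*\top}A_S^*-I\|\le k\mu/\sqrt n$. Also $\|A_{S\setminus\{i\}}^{*\top}A_i^*\|^2\le k\mu^2/n$.

(b) By restricting to the column span, we may assume that $A^*$ has full rank. Apply Fact 5 with $r=\delta$ and $\alpha=2L/\log m$. Its hypotheses hold because $(1+\alpha)\log m\le3L$ and $12e^2<100$. So the first condition of Definition 2 fails with probability at most $216e^{-2L}$.

For fixed $i$, the sum $\sum_{j\in S\setminus\{i\}}\langle A_i^*,A_j^*\rangle^2$ has mean at most $(k/m)\|A^*\|^2\le\delta^2/(100L)$. Its terms are at most $\delta^2/(36L^2)$. By Fact 2 with $u=2L$, it exceeds $\delta^2/L$ with probability at most $e^{-2L}$. Finally, $(216+m)e^{-2L}\le e^{-L}$. ∎

### Proof of Corollary 2

Here $N=\sigma^2n$. Under the first alternative, use $\log(R_0/R_t)\le R_0(1/R_t-1/R_0)$. Under the second, use

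$$\log\frac{R_0}{R_t}\le\log\Big(1+\frac{\bar KR_0}{\gamma N}\Big)+\frac{\gamma N}{\bar KR_t}.$$

In both cases (2) yields

$$\frac{1+\gamma}{R_t}\ge\frac1{R_0}+(1-2\gamma)\frac{\rho kt}{\sigma^2mn}.$$

Thus $R_t\le(1+O(\gamma))\epsilon_*(t)^2$. Since $e^{9\zeta t}\le e^{9\gamma}$, Theorem 1(ii) completes the proof. ∎

### Proof of Theorem 2

*The prior.* Let $Z$ be an $n\times m$ standard Gaussian matrix, and put

$$\tau=(1-\gamma)\epsilon_0/\sqrt n,\qquad G=A^{(0)}+\tau Z,\qquad d_i=\|G_i\|,\qquad A_i^*=G_i/d_i .$$

By Fact 4 and a union bound, the following hold for all $l$ and all $i\ne j$, outside an event $\mathcal B$ of probability at most $\zeta^3$:

$$\|Z_i\|\le\sqrt n+\sqrt{2L},\qquad \|Z\|\le\sqrt m+\sqrt n+\sqrt{2L},$$

$$|Z_{li}|,\quad |\langle Z_i,A_j^*\rangle|,\quad |\langle Z_j,A_i^{(0)}\rangle|\ \le\ \sqrt{2L}.$$

We check that the model lies in $\mathcal M$ outside $\mathcal B$. Since $L\le\delta^2n$, we have $\|G_i-A_i^{(0)}\|\le(1-\gamma/2)\epsilon_0$. Hence $|d_i-1|\le\epsilon_0$ and $|d_i^2-1|\le\delta$. The identity

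$$\|G_i-A_i^{(0)}\|^2=(d_i-1)^2+d_i\|A_i^*-A_i^{(0)}\|^2$$

then gives $\|A_i^*-A_i^{(0)}\|\le\epsilon_0$.

In passing from $A^{(0)}$ to $G$, each entry and each off-diagonal inner product changes by $O(\tau\sqrt L)=O(\delta/\sqrt n)$. The spectral norm changes by at most $\epsilon_0(\sqrt{m/n}+2)$. The remaining conditions of $\mathcal M$ now follow from $\mu\ge1$, $\|A^{(0)}\|_{\max}\ge n^{-1/2}$ and $\|A^{(0)}\|\ge\max\{1,\sqrt{m/n}\}$.

*Reduction to a Gaussian problem.* Let $\mathcal V=\{\hat A\Lambda:\Lambda\text{ diagonal}\}$, a subspace of dimension at most $m$. Outside $\mathcal B$,

$$\operatorname{dist}(G,\mathcal V)\le\|(A^*-\hat A)\operatorname{diag}(d)\|_F\le(1+\epsilon_0)\|\hat A-A^*\|_F .$$

We always have $\operatorname{dist}(G,\mathcal V)\le\|G\|_F$, and $\mathbb E\|G\|_F^2\le2m$. By Cauchy–Schwarz on $\mathcal B$,

$$m^{-1/2}\,\mathbb E\operatorname{dist}(G,\mathcal V)\le(1+\epsilon_0)\mathcal R+\zeta.\tag{13}$$

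*The posterior.* Let $M$ be the total number of observed entries, so that $\mathbb EM=\rho nt$. Since $A^*x^*=G\operatorname{sign}(x^*)$, each observed entry is a known linear functional of $G$, of squared norm $k$, plus independent Gaussian noise.

The posterior law of $G$ is therefore Gaussian. All but at most $M$ eigenvalues of its covariance equal $\tau^2$. If $\sigma>0$, its inverse covariance is $\tau^{-2}I$ plus a positive semidefinite matrix of trace $kM/\sigma^2$.

Put $D=mn-m$, and let $\lambda_1\le\dots\le\lambda_D$ be the $D$ smallest eigenvalues of the posterior covariance. Project $G$ onto a $D$-dimensional subspace of $\mathcal V^\perp$. By Cauchy interlacing, the eigenvalues of the projected covariance dominate $\lambda_1,\dots,\lambda_D$. Removing the mean of a Gaussian vector cannot increase its expected norm. So, with $\beta$ a standard Gaussian vector in $\mathbb R^D$,

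$$\mathbb E[\operatorname{dist}(G,\mathcal V)\mid\text{data}]\ \ge\ \mathbb E_\beta\Big(\sum_{j\le D}\lambda_j\beta_j^2\Big)^{1/2}.\tag{14}$$

*Proof of (3).* We may assume $\rho t\le m$. At least $D-M$ of the $\lambda_j$ equal $\tau^2$. By Fact 4, the right side of (14) is at least

$$\tau\sqrt{(D-M-1)_+}\ \ge\ \tau\Big(\sqrt{mn-\rho nt}-\sqrt{m+1}-\sqrt{|M-\mathbb EM|}\Big).$$

Since $\operatorname{Var}M\le mn$, we have $\mathbb E\sqrt{|M-\mathbb EM|}\le(mn)^{1/4}$. Hence

$$m^{-1/2}\,\mathbb E\operatorname{dist}(G,\mathcal V)\ge(1-\gamma)\epsilon_0\Big(\sqrt{1-\rho t/m}-3n^{-1/4}\Big).$$

Combining this with (13) proves (3).

*Proof of (4).* The norm and the direction of $\beta$ are independent. By concavity of $x^{1/2}$ and then convexity of $x^{-1/2}$, the right side of (14) is at least

$$\mathbb E\|\beta\|\cdot\frac1D\sum_j\sqrt{\lambda_j}\ \ge\ \sqrt{D-1}\,\Big(\frac1D\sum_j\lambda_j^{-1}\Big)^{-1/2}\ \ge\ \sqrt{D-1}\,\Big(\tau^{-2}+\frac{kM}{\sigma^2D}\Big)^{-1/2}.$$

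The last expression is convex in $M$, so on averaging we may replace $M$ by $\rho nt$. Since $n\ge\delta^{-2}$, we have $D\ge(1-\gamma)^2mn$. Also $D-1\ge(1-2/n)mn$. Therefore

$$m^{-1/2}\,\mathbb E\operatorname{dist}(G,\mathcal V)\ge(1-\gamma)\sqrt{1-2/n}\;\epsilon_*(t).$$

Finally, $(1-\gamma)\sqrt{1-2/n}\,/(1+\epsilon_0)\ge1-2\gamma$, so (13) proves (4). ∎

## Appendix E: Standard Results

**Fact 1 (Bernstein; Tropp, 2015).** Let $X_l$ be independent, centered, symmetric $d\times d$ matrices with $\|X_l\|\le M$ and $\|\sum_l\mathbb EX_l^2\|\le V$. Then
$$\Pr\Big[\Big\|\sum_lX_l\Big\|\ge u\Big]\le2d\exp\Big(-\frac{u^2}{2V+2Mu/3}\Big).$$

**Fact 2 (Chernoff; Hoeffding, 1963).** Let $X$ be a sum of terms in $[0,M]$ that are independent, or are sampled uniformly without replacement from a fixed list. Then $\Pr[X>2\mathbb EX+Mu]\le e^{-u}$.

**Fact 3 (sub-Gaussian vectors; Vershynin, 2018).** Let $x$ have dimension at most $k$ and satisfy $\mathbb Ee^{\langle a,x\rangle}\le e^{C_0\|a\|^2}$ for all $a$. For fixed $a$, we have $|\langle a,x\rangle|\le2\|a\|\sqrt{C_0L}$ except with probability $2e^{-L}$. Also $\|x\|^2=O(k+L)$ except with probability $e^{-L}$.

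**Fact 4 (Gaussian bounds; Vershynin, 2018).** Let $\beta\in\mathbb R^d$ and $Z\in\mathbb R^{n\times m}$ be standard Gaussian. Then $\mathbb E\|\beta\|\ge\sqrt{d-1}$. Each of the bounds $|\beta_1|\le\sqrt{2L}$, $\;\|\beta\|\le\sqrt d+\sqrt{2L}$ and $\|Z\|\le\sqrt m+\sqrt n+\sqrt{2L}$ fails with probability at most $2e^{-L}$.

**Fact 5 (Chrétien and Darses, 2012, Theorem 3.1).** Let $r\in(0,1)$ and $\alpha\ge1$. Let $A\in\mathbb R^{n\times m}$ be $\mu$-incoherent and of full rank, with

$$\frac\mu{\sqrt n}\le\frac r{2(1+\alpha)\log m},\qquad k\le\frac{r^2m}{4(1+\alpha)e^2\|A\|^2\log m}.$$

Then a uniformly random $k$-set $S$ satisfies $\Pr[\|A_S^\top A_S-I\|\ge r]\le216\,m^{-\alpha}$.

**Fact 6 (Blumensath and Davies, 2009).** Suppose that $\|A_T^\top A_T-I\|<1/\sqrt{32}$ whenever $|T|\le3k$, and let $x$ be $k$-sparse. Then $r$ steps of iterative hard thresholding on $y$, started at zero and keeping $k$ entries, return a vector within $2^{-r}\|x\|+5\|y-Ax\|$ of $x$.
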